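\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\def\x{{\boldsymbol{x}}}
\def\y{{\boldsymbol{y}}}
\def\z{{\boldsymbol{z}}}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\F{\mathcal F}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\mingap}{\lambda_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A short consistency proof for multiple change point estimation\\ in highly dependent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is made of a known number of consecutive segments, each drawn from an unknown stationary ergodic process. Khaleghi and Ryabko gave an algorithm that consistently locates the boundaries between the segments, without being told how short the segments may be. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The proof computes one limit and then applies dominated convergence. Its only probabilistic ingredient is the ergodic theorem.
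\end{abstract}

\section{Introduction}\label{sec:intro}
Locating the times at which the distribution of a series changes is an old problem of statistics; see \cite{BD} for the nonparametric theory. In the version studied here, a sequence $X_1,\dots,X_n$ switches from one unknown process distribution to another at the times
$$
\lfloor n\theta_1\rfloor,\dots,\lfloor n\theta_\kappa\rfloor,\qquad 0<\theta_1<\dots<\theta_\kappa<1,
$$
and the fractions $\theta_k$ are to be recovered. The processes are only required to be stationary ergodic. They need not be mixing, and a change need not be visible in the marginals of any dimension fixed in advance.

For $\kappa=1$, D.~Ryabko and B.~Ryabko \cite{RR} obtained a consistent estimator by maximising an empirical distance between the two sides of a split. They assume a known margin between the change and the ends of the sample. Given a lower bound on the lengths of the segments, several changes can be treated as well \cite{KR12}. Khaleghi and Ryabko \cite{KR} removed the need for such a bound. Their algorithm takes only the sample and $\kappa$ as input, and it averages candidate estimates obtained on many grids. The number $\kappa$ has to be supplied, because in this generality one cannot test whether two samples have the same distribution \cite{R10}.

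The proof in \cite{KR} goes through three technical lemmas, comprising seven assertions. It then splits the grids into four classes and bounds the error on each. The monograph \cite[Section~4.2.2]{R19} reviews the result and refers to the original work for the full proof. We know of no other proof.

In this paper we prove the theorem from one short lemma. Two observations make this possible.
\begin{enumerate}
\item The frequencies in any window of linear length converge to the average of the distributions that the window covers. This holds on a single event of probability~1, so the window may depend on the data. All the estimates of distances in \cite{KR} are replaced by this limit.
\item It is unnecessary to work out which step sizes and offsets give bad grids. The condition under which a grid keeps a positive weight already forces its candidates to be consistent. So on {\em every} grid the product of weight and error tends to zero, and dominated convergence applies. The minimum segment length is used once, to exhibit one grid whose weight does not vanish.
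\end{enumerate}
The second observation also avoids an intermediate claim of \cite{KR} that is not true in general; see Remark~1.

Several ingredients are borrowed. The algorithm is that of \cite{KR}, as are the two counting ideas behind it: one of $\kappa+1$ disjoint grids misses all the change points, and $\kappa$ disjoint intervals can each contain a change point only if none contains two. Comparing the two sides of a split with mixtures of the underlying distributions is standard for a single change \cite{Carlstein,Dumbgen}. For ergodic data it is done in \cite{RR,KR}, where counts in a window are also written as differences of counts in prefixes. We further use Scheff\'e's argument \cite{Scheffe} and the usual consistency argument for maximisers \cite[Section~5.2]{vdV}. Each of these steps is carried out in full below.

\medskip
\noindent{\bf Organisation.}
Sections~\ref{sec:pre} and~\ref{sec:protocol} fix the notation and the model. Section~\ref{sec:results} states the theorem and the algorithm. Section~\ref{sec:ext} notes what else the proof covers, and Section~\ref{sec:conc} contains closing remarks. The proof is in Section~\ref{sec:proofs}.

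\section{Preliminaries}\label{sec:pre}
We write $u..v$ for $\{u,\dots,v\}$, and call $X_{u..v}:=(X_u,\dots,X_v)$ a {\em window} of the sequence $X_{1..n}$. For $m,l\in\N$, let $B^{m,l}$ be the partition of $\R^m$ into half-open dyadic cubes of side $2^{-l}$. Altogether there are countably many cubes. The frequency of $B\in B^{m,l}$ in $\y=Y_{1..q}$ is
$$
\nu(\y,B):=\frac{\#\{i\in1..q-m+1:\ Y_{i..i+m-1}\in B\}}{q-m+1}
$$
if $q\ge m$, and $0$ otherwise. A process distribution is a Borel probability measure $\rho$ on $\R^\N$, and $\rho(B)$ stands for $\rho(Y_{1..m}\in B)$. By the ergodic theorem (see \cite{Gray}), if $Y_1,Y_2,\dots$ has a stationary ergodic distribution $\rho$, then almost surely
\begin{equation}\label{eq:erg}
\lim_{q\to\infty}\nu(Y_{1..q},B)=\rho(B)\quad\text{for all cubes }B.
\end{equation}

\begin{defn}[Distributional distance and its estimate \cite{Gray,KR}]
Fix positive summable weights $w_1,w_2,\dots$ and integer sequences $m_n,l_n\to\infty$. For process distributions $\rho,\rho'$, and for windows $\y,\z$ of a sample of length $n$, put
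\begin{align*}
d(\rho,\rho')&:=\sum_{m,l=1}^\infty w_mw_l\sum_{B\in B^{m,l}}|\rho(B)-\rho'(B)|,\\
\hat d(\y,\z)&:=\sum_{m=1}^{m_n}\sum_{l=1}^{l_n}w_mw_l\sum_{B\in B^{m,l}}|\nu(\y,B)-\nu(\z,B)|.
\end{align*}
\end{defn}
Rescaling the weights does not change the output of the algorithm below, so we take $\sum_m w_m=1$. Then $\hat d\le2$. The cut-offs may equally be indexed by the lengths of the windows; we only use that they tend to infinity for windows of linear length. The cubes of dimension $m$, together with the empty set, are closed under intersection and generate the Borel sets of $\R^m$. Hence $d(\rho,\rho')>0$ whenever $\rho\ne\rho'$.

\section{Problem formulation}\label{sec:protocol}
The model is that of \cite{KR}. Fix $\kappa\ge1$ and $0=\theta_0<\theta_1<\dots<\theta_\kappa<\theta_{\kappa+1}=1$. For $k=1..\kappa+1$, let $Y^k=(Y^k_1,Y^k_2,\dots)$ be a real-valued process with a stationary ergodic distribution $\rho_k$. These processes are defined on one probability space and may depend on each other in any way. We assume that $\rho_k\ne\rho_{k+1}$, so that
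$$
\delta_k:=d(\rho_k,\rho_{k+1})>0,\qquad k=1..\kappa.
$$
For each $n$, put $\pi_k:=\lfloor n\theta_k\rfloor$ and define the sample $\x=X_{1..n}$ by
$$
X_{\pi_{k-1}+i}:=Y^k_i,\qquad i=1..\pi_k-\pi_{k-1},\quad k=1..\kappa+1.
$$
We measure time as a fraction of $n$, and accordingly call $\theta_1,\dots,\theta_\kappa$ the {\em change points}. An estimator sees $\x$ and $\kappa$. It knows neither the $\rho_k$ nor any lower bound on the $\delta_k$ or on
$$
\mingap:=\min_{k=1..\kappa+1}(\theta_k-\theta_{k-1}).
$$

\section{Main result}\label{sec:results}
\begin{thm}[Khaleghi and Ryabko {\cite[Theorem~1]{KR}}]\label{thm:main}
In the model of Section~\ref{sec:protocol}, the output of Algorithm~\ref{alg} on input $(\x,\kappa)$ satisfies
$$
\lim_{n\to\infty}\max_{k=1..\kappa}|\hat\theta_k(n)-\theta_k|=0\quad\text{almost surely.}
$$
\end{thm}

Algorithm~\ref{alg} is Algorithm~1 of \cite{KR}, written in rescaled time. It is built from two operators and a collection of grids.

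\begin{defn}
The {\em score} of an interval $(a,b)\subset[0,1]$ with midpoint $c$ is
$$
\Delta_\x(a,b):=\hat d(X_{na..nc},\,X_{nc..nb}).
$$
The {\em candidate} in $(a,b)$ with margin $\alpha>0$ is
$$
\Phi_\x(a,b,\alpha):=\argmax_{u\in na..nb}\ \hat d(X_{n(a-\alpha)..u},\,X_{u..n(b+\alpha)}).
$$
\end{defn}

\begin{defn}
For $j\in\N$ and $t\in1..\kappa+1$, the {\em grid} $(t,j)$ has step $\alpha_j:=2^{-j}/3$ and boundaries
$$
\beta_i:=\alpha_j\Big(i+\frac1{t+1}\Big),\quad i=0..M,\qquad\text{where } M:=\Big\lfloor\frac1{\alpha_j}-\frac1{t+1}\Big\rfloor=3\cdot2^j-1.
$$
Its {\em cells} and {\em blocks} are, respectively, the open intervals
$$
C_i:=(\beta_i,\beta_{i+1}),\quad i=1..M-1,\qquad\quad I_i:=(\beta_{i-1},\beta_{i+2}),\quad i=1..M-2.
$$
The blocks fall into three {\em families} $\F_r:=\{I_i:\ i\equiv r+1 \pmod 3\}$, $r=0,1,2$.
\end{defn}
Thus $I_i$ is the cell $C_i$ with a margin $\alpha_j$ added on each side. The family $\F_r$ consists of disjoint adjacent blocks running from $\beta_r$ to $\beta_{M-2+r}$.

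\begin{algorithm}[ht]
\caption{The estimator of Khaleghi and Ryabko}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\x=X_{1..n}$ and $\kappa$
\For{each grid $(t,j)$ with $j=1..\lfloor\log n\rfloor$ and $t=1..\kappa+1$}
\State $\gamma_r\gets$ the $\kappa$th largest of the scores of the blocks in $\F_r$, for $r=0,1,2$
\State $\gamma(t,j)\gets\min\{\gamma_0,\gamma_1,\gamma_2\}$
\State select $\kappa$ cells of largest score, and list them as $C_{i_1},\dots,C_{i_\kappa}$ with $i_1<\dots<i_\kappa$
\State $\hat\pi_k^{t,j}\gets\Phi_\x(\beta_{i_k},\beta_{i_k+1},\alpha_j)$, for $k=1..\kappa$
\EndFor
\State $\eta\gets\sum_{t,j}2^{-j}\gamma(t,j)$
\State \textbf{return} $\hat\theta_k:=\frac1{n\eta}\sum_{t,j}2^{-j}\gamma(t,j)\,\hat\pi_k^{t,j}$, for $k=1..\kappa$
\end{algorithmic}
\end{algorithm}

We spell out the conventions left implicit in \cite{KR}. Sample indices are rounded to integers and clipped to $1..n$; the rounding rule plays no role. Ties are broken arbitrarily. A grid whose families have fewer than $\kappa$ blocks is skipped, that is, it has $\gamma(t,j)=0$ and contributes nothing. If $\eta=0$, the output is arbitrary.

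\section{Generalisation: AMS processes and gradual changes}\label{sec:ext}
The proof also gives the two extensions described in \cite{KR}. First, stationarity and ergodicity are used only through \eqref{eq:erg}. So Theorem~\ref{thm:main} holds whenever each $Y^k$ almost surely satisfies \eqref{eq:erg} for some process distribution $\rho_k$, with $\rho_k\neq\rho_{k+1}$. This covers asymptotically mean stationary (AMS) ergodic processes, with $\rho_k$ the asymptotic mean.

Second, the segments may be separated by arbitrary transition stretches of length $o(n)$, and any $o(n)$ further observations may be overwritten. This changes the count \eqref{eq:count} below by $o(n)$, and the data enter the proof only through that count.

\section{Concluding Remarks}\label{sec:conc}
The consistency of Algorithm~\ref{alg} rests on one feature of its design: the blocks that determine the weight of a grid are the very intervals on which its candidates are computed. A weight that does not vanish therefore certifies that each candidate is computed on an interval with exactly one change. This is so whether or not the grid is fine compared with $\mingap$. Like the original argument, ours is asymptotic and yields no rate of convergence.

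\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofs}
\begin{proof}[Proof Sketch]
Lemma~\ref{lem} gives the limit of the distance between the two sides of a split interval. The limit is zero if the interval contains no change point. If it contains exactly one, the limit is positive and peaks at that point. We deduce that each grid has either a vanishing weight or consistent candidates, and that some grid has a weight that does not vanish.
\end{proof}

For $0\le a<s<b\le1$, with $|\cdot|$ denoting length, define
$$
\rho_{a,b}:=\sum_{k=1}^{\kappa+1}\frac{|(a,b)\cap(\theta_{k-1},\theta_k)|}{b-a}\,\rho_k,
\qquad D(a,s,b):=d(\rho_{a,s},\rho_{s,b}).
$$
If $(a,b)$ contains no change point, then $D(a,s,b)=0$. If $\theta_k$ is the only change point in $(a,b)$, then
\begin{equation}\label{eq:peak}
D(a,s,b)=\delta_k\cdot
\begin{cases}
(b-\theta_k)/(b-s),& s\le\theta_k,\\
(\theta_k-a)/(s-a),& s\ge\theta_k.
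\end{cases}
\end{equation}
Indeed, for $s\le\theta_k$ we have $\rho_{a,s}=\rho_k$ and $\rho_{s,b}=\rho_k+\frac{b-\theta_k}{b-s}(\rho_{k+1}-\rho_k)$, and the other case is symmetric. As a function of $s$, the expression \eqref{eq:peak} is positive and has its unique maximum at $s=\theta_k$.

\begin{lem}\label{lem}
With probability~1, the following holds for all $0\le a<s<b\le1$ and all sequences of windows $\y_n,\z_n$ of the sample. If, as $n\to\infty$ (possibly along a subsequence), $\y_n$ has endpoints $na+o(n)$, $ns+o(n)$ and $\z_n$ has endpoints $ns+o(n)$, $nb+o(n)$, then
$$
\hat d(\y_n,\z_n)\to D(a,s,b).
$$
\end{lem}
\begin{proof}
Fix an outcome for which every $Y^k$ satisfies \eqref{eq:erg}. For a cube $B\in B^{m,l}$, let $N_k(q)$ be the number of $i\in 1..q$ with $Y^k_{i..i+m-1}\in B$. Then $N_k(q)=q\rho_k(B)+o(q)$, and therefore
$$
\max_{0\le q\le n}|N_k(q)-q\rho_k(B)|=o(n).
$$
The part of $\y_n$ lying in the $k$th segment is a possibly empty stretch $Y^k_{p+1..q}$, with $0\le p\le q\le n$ and $q-p=n|(a,s)\cap(\theta_{k-1},\theta_k)|+o(n)$. The number of occurrences of $B$ in $\y_n$ that start in this part is within $m$ of $N_k(q)-N_k(p)=(q-p)\rho_k(B)+o(n)$. Summing over $k$ gives
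\begin{equation}\label{eq:count}
\#\{\text{occurrences of $B$ in $\y_n$}\}=n(s-a)\rho_{a,s}(B)+o(n),
\end{equation}
so $\nu(\y_n,B)\to\rho_{a,s}(B)$.

For fixed $m,l$ and large $n$, both $\nu(\y_n,\cdot)$ and $\rho_{a,s}$ sum to $1$ over $B^{m,l}$. Hence
$$
\sum_{B\in B^{m,l}}|\rho_{a,s}(B)-\nu(\y_n,B)|=2\sum_{B\in B^{m,l}}\big(\rho_{a,s}(B)-\nu(\y_n,B)\big)^+\to0,
$$
since the terms on the right tend to $0$ and are dominated by $\rho_{a,s}(B)$. The same holds for $\z_n$ and $\rho_{s,b}$. So the $(m,l)$ term of $\hat d(\y_n,\z_n)$ converges to the $(m,l)$ term of $d(\rho_{a,s},\rho_{s,b})$. It is at most $2w_mw_l$, and dominated convergence gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome for which Lemma~\ref{lem} holds. Taking $s$ to be the midpoint shows that, for any fixed open interval,
\begin{equation}\label{eq:score}
\text{its score tends to }
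\begin{cases}
0&\text{if it contains no change point,}\\
\text{a positive limit}&\text{if it contains exactly one.}
\end{cases}
\end{equation}
Call a grid {\em good} if each of its three families has $\kappa$ blocks that contain a change point. This property does not depend on $n$.

\medskip
\noindent\textbf{Step 1.} {\em If the grid $(t,j)$ is not good, then $\gamma(t,j)\to0$.}

In some family, fewer than $\kappa$ blocks contain a change point. The scores of its other blocks tend to $0$ by \eqref{eq:score}. So either the grid is skipped, or the $\kappa$th largest score in that family tends to~$0$.

\medskip
\noindent\textbf{Step 2.} {\em If the grid $(t,j)$ is good, then $\gamma(t,j)$ has a positive limit, and $\hat\pi^{t,j}_k/n\to\theta_k$ for all $k$.}

The blocks of a family are disjoint and there are only $\kappa$ change points. So, in each family, every change point lies in a block that contains no other. By \eqref{eq:score}, $\gamma(t,j)$ has a positive limit.

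Each $\theta_k$ thus lies in three blocks, one from each family. Three distinct blocks with a common point are of the form $I_{i-1},I_i,I_{i+1}$, and their intersection is $C_i$. Hence, for some $i=i(k)$,
\begin{equation}\label{eq:iso}
\theta_k\in C_i,\quad\text{and $\theta_k$ is the only change point in $I_i$.}
\end{equation}
So $\kappa$ cells contain exactly one change point each, and the other cells contain none. By \eqref{eq:score}, for large $n$ the algorithm selects these $\kappa$ cells, and the $k$th from the left is the one containing $\theta_k$.

Fix $k$, take $i$ as in \eqref{eq:iso}, and write $I_i=(a,b)$. For large $n$, the candidate $\hat\pi:=\hat\pi_k^{t,j}$ is a maximiser over the range $n\beta_i..n\beta_{i+1}$, which includes $\pi_k$. Therefore
$$
\hat d(X_{na..\hat\pi},X_{\hat\pi..nb})\ \ge\ \hat d(X_{na..\pi_k},X_{\pi_k..nb}).
$$
Let $s\in[\beta_i,\beta_{i+1}]\subset(a,b)$ be any limit point of $\hat\pi/n$. Applying Lemma~\ref{lem} to both sides, along a subsequence on which $\hat\pi/n\to s$, gives $D(a,s,b)\ge D(a,\theta_k,b)$. By \eqref{eq:iso} and \eqref{eq:peak}, this forces $s=\theta_k$. Thus $\hat\pi/n\to\theta_k$.

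\medskip
\noindent\textbf{Step 3.} {\em There is a good grid.}

Take $j$ with $3\alpha_j\le\mingap$. No two of the $\kappa+1$ grids $(t,j)$ share a boundary, because $\beta_i/\alpha_j$ has fractional part $1/(t+1)$. So one of them has no change point among its boundaries. For this grid,
$$
\beta_2<3\alpha_j\le\theta_1\le\theta_\kappa\le1-3\alpha_j<\beta_{M-2},
$$
so every change point lies in a block of each family. A block is an open interval of length $3\alpha_j\le\mingap$, and so contains at most one change point. Hence the grid is good.

\medskip
\noindent\textbf{Combining the steps.}
By Steps~2 and~3, $\liminf_{n\to\infty}\eta>0$. For each $k$ and all large $n$,
$$
|\hat\theta_k-\theta_k|\le\frac1\eta\sum_{j=1}^{\lfloor\log n\rfloor}\sum_{t=1}^{\kappa+1}2^{-j}\,\gamma(t,j)\,\Big|\frac{\hat\pi_k^{t,j}}n-\theta_k\Big|.
$$
The $(t,j)$ term is at most $2\cdot2^{-j}$, and it tends to $0$ by Step~1 or Step~2. By dominated convergence the sum tends to $0$, which proves the theorem.
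\end{proof}

\noindent\textbf{Remark~1:}
The argument in \cite{KR} (Section~4 and Step~3 of the proof, in the arXiv version) uses the claim that $\gamma(t,j)\to0$ whenever $2^{-j}>\mingap$. This can fail. Take $\kappa=1$, $\theta_1=9/20$ and $t=j=1$, so that $2^{-j}>\mingap=9/20$. Each family has a single block, and the three blocks are $(\frac1{12},\frac7{12})$, $(\frac3{12},\frac9{12})$ and $(\frac5{12},\frac{11}{12})$. All of them contain $\theta_1$, so the grid is good and $\gamma(1,1)$ has a positive limit. Step~2 above shows that such grids do no harm, since their candidates are consistent too.

\begin{thebibliography}{99}
\bibitem{BD} B.~Brodsky and B.~Darkhovsky. {\em Nonparametric Methods in Change-Point Problems}. Kluwer, 1993.

\bibitem{Carlstein} E.~Carlstein. Nonparametric change-point estimation. {\em Annals of Statistics}, 16(1):188--197, 1988.

\bibitem{Dumbgen} L.~D\"umbgen. The asymptotic behavior of some nonparametric change-point estimators. {\em Annals of Statistics}, 19(3):1471--1495, 1991.

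\bibitem{Gray} R.~Gray. {\em Probability, Random Processes, and Ergodic Properties}. Springer, 1988.

\bibitem{KR12} A.~Khaleghi and D.~Ryabko. Locating changes in highly dependent data with unknown number of change points. In {\em Advances in Neural Information Processing Systems 25}, pages 3086--3094, 2012.

\bibitem{KR} A.~Khaleghi and D.~Ryabko. Nonparametric multiple change point estimation in highly dependent time series. {\em Theoretical Computer Science}, 620:119--133, 2016. Conference version in {\em Algorithmic Learning Theory (ALT 2013)}, pages 382--396. arXiv:1203.1515.

\bibitem{R10} D.~Ryabko. Discrimination between B-processes is impossible. {\em Journal of Theoretical Probability}, 23(2):565--575, 2010.

\bibitem{R19} D.~Ryabko. {\em Asymptotic Nonparametric Statistical Analysis of Stationary Time Series}. Springer, 2019. arXiv:1904.00173.

\bibitem{RR} D.~Ryabko and B.~Ryabko. Nonparametric statistical inference for ergodic processes. {\em IEEE Transactions on Information Theory}, 56(3):1430--1435, 2010. arXiv:0804.0510.

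\bibitem{Scheffe} H.~Scheff\'e. A useful convergence theorem for probability distributions. {\em Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem{vdV} A.~W.~van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
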